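\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf A short proof of the conditioned limit theorems\\ for products of positive random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(g_n)_{n\ge1}$ be i.i.d.\ non-negative matrices with no zero column and with upper Lyapunov exponent $0$. We assume a logarithmic moment of order three, that some product is strictly positive with positive probability, and that $g_1$ uniformly expands the non-negative vectors with positive probability. We give a self-contained proof of the theorems of C.~Pham: for $a\ge0$ and a non-negative unit vector $x$, the process $a+\log|g_k\cdots g_1x|$ stays positive for $1\le k\le n$ with probability asymptotic to $c(x,a)/\sqrt n$, and on this event its rescaled endpoint converges to the Rayleigh law. The proof consists in taking the real and imaginary parts of one approximate Wald identity. It uses no Brownian motion, no invariance principle and no spectral perturbation theory.
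\end{abstract}

\section{Introduction}

A centred random walk with finite non-zero variance stays positive for $n$ steps with probability of order $n^{-1/2}$. The classical proof rests on the Wiener--Hopf factorization, which is not available for products of matrices. Denisov and Wachtel \cite{DW} introduced a more robust method: construct a harmonic function, wait until the walk is far from the boundary, and then couple it with a Brownian motion. Grama, Le Page and Peign\'e \cite{GLP2} carried this out for invertible matrices, Pham \cite{Pham} for non-negative matrices, and Grama, Lauvergnat and Le Page \cite{GLL} for Markov walks with a spectral gap. These three papers depend on the invariance principle with a rate of convergence proved in \cite{GLP1}. Grama and Xiao \cite[Theorem 2.4]{GX} state a quantitative version of Pham's results under a moment of order $2+\varepsilon$. For independent increments and for real-valued Markov chains, the coupling has since been replaced by the functional central limit theorem; see \cite{DSW} and the recent notes \cite{DW26}. Here we prove the results of \cite{Pham} directly, without approximating trajectories and without using the central limit theorem.

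Give $\R^d$ the norm $|x|=\sum_i|x_i|$, read inequalities between vectors coordinatewise, and put
\[
\X:=\{x\in\R^d:\ x\ge0,\ |x|=1\}.
\]
Let $\mathcal S$ be the semigroup of non-negative $d\times d$ matrices with no zero column. For $g\in\mathcal S$, let $v(g)$ and $|g|$ be the smallest and the largest column sum. For $x\in\X$, set
\[
\ell(g):=\log\max\Bigl(\frac1{v(g)},|g|\Bigr),\qquad g\cdot x:=\frac{gx}{|gx|},\qquad \rho(g,x):=\log|gx|.
\]
Since $v(g)\le|gx|\le|g|$, we have $|\rho(g,x)|\le\ell(g)$.

Let $(g_n)_{n\ge1}$ be i.i.d.\ with law $\mu$ on $\mathcal S$, let $\mathcal F_n:=\sigma(g_1,\dots,g_n)$ and let $L_n:=g_n\cdots g_1$, with $L_0$ the identity. For $x\in\X$ and $a\ge0$, define
\[
X_n:=L_n\cdot x,\qquad S_n:=a+\log|L_nx|=a+\sum_{k=1}^n\rho(g_k,X_{k-1}),\qquad
\tau:=\inf\{n\ge1:S_n\le0\}.
\]
We write $\PP_{x,a}$ and $\E_{x,a}$ to record the starting point, and drop the indices when it is fixed. The Markov chain $(X_n)$ has transition operator $Pf(x):=\E f(g_1\cdot x)$.

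\medskip
\noindent{\bf HYPOTHESES} (numbered as in \cite{Pham})

\smallskip
\noindent{\bf P1$'$} {\it $\int\ell(g)^3\,\mu(dg)<\infty$.}

\noindent{\bf P3} {\it For some $n_0\ge1$, with positive probability all the entries of $L_{n_0}$ are positive.}

\noindent{\bf P4} {\it The exponent $\gamma_\mu:=\lim_n\frac1n\E\log|L_n|$ vanishes.}

\noindent{\bf P5} {\it For some $\delta>0$, the set $E_\delta:=\{g:\rho(g,x)\ge\delta\text{ for all }x\in\X\}$ has $\mu(E_\delta)>0$.}

\medskip
In \cite{Pham}, hypothesis P1 asks for an exponential moment of $\ell$, which implies P1$'$. There is also an irreducibility hypothesis P2, which we do not need. The following statements therefore contain Proposition 1.1 and Theorems 1.2 and 1.3 of \cite{Pham}. They involve the constant $\sigma>0$ given by
\begin{equation}\label{sigma}
\sigma^2=\lim_{n\to\infty}\frac1n\E\bigl[(\log|L_nx|)^2\bigr];
\end{equation}
we shall prove that this limit exists, is positive and does not depend on $x$.

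\begin{prop}\label{propV}
Assume P1\/$'$ and P3--P5.
\begin{enumerate}
\item For $x\in\X$ and $a\ge0$, the sequence $\E_{x,a}[S_n;\tau>n]$ converges to $V(x,a):=a-\E_{x,a}M_\tau$, where $(M_n)$ is the martingale \eqref{defM}.
\item $V(x,\cdot)$ is non-decreasing for every $x\in\X$.
\item There are $c,A>0$ such that $\max(1/c,\,a-A)\le V(x,a)\le c(1+a)$ on $\X\times[0,\infty)$.
\item $V(x,a)/a\to1$ as $a\to\infty$, uniformly in $x\in\X$.
\item $V$ is harmonic for the killed chain: $V(x,a)=\E_{x,a}[V(X_1,S_1);\tau>1]$.
\end{enumerate}
\end{prop}

\begin{theo}\label{thmtail}
Assume P1\/$'$ and P3--P5. For every $x\in\X$ and $a\ge0$,
\[
\PP_{x,a}(\tau>n)\sim\frac{2V(x,a)}{\sigma\sqrt{2\pi n}}\qquad(n\to\infty).
\]
In addition, $\sqrt n\,\PP_{x,a}(\tau>n)\le cV(x,a)$ with $c$ independent of $x\in\X$, $a\ge0$ and $n\ge1$.
\end{theo}

\begin{theo}\label{thmray}
Assume P1\/$'$ and P3--P5. For every $x\in\X$, $a\ge0$ and $y>0$,
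\[
\lim_{n\to\infty}\PP_{x,a}\Bigl(\frac{S_n}{\sqrt n}\le y\Bigm|\tau>n\Bigr)=1-\exp\Bigl(-\frac{y^2}{2\sigma^2}\Bigr).
\]
\end{theo}

The idea is that $\exp(itM_k+\sigma^2t^2k/2)$ is almost a martingale, and that its defect accumulates only while the walk is alive. We stop it at $\tau\wedge n$, with $t$ of order $n^{-1/2}$. The real part of the resulting identity bounds $\PP(\tau>n)$ from above. This bound gives the existence of $V$, and later the sharp constant. The imaginary part computes the sine transform of the killed law. We read this transform as a characteristic function in $\R^3$, and L\'evy's continuity theorem gives the limit. We do not seek a rate of convergence.

Several ingredients come from earlier work. The closest in method is that of Novikov \cite{Nov} and Liptser and Novikov \cite{LN}, who use exponential martingales and a Tauberian theorem to relate the tail of the quadratic characteristic of a martingale to its expected terminal value; see also \cite{GN} for discrete time. Taking the sine transform is the Fourier form of the reflection argument that Denisov, Tarasov and Wachtel \cite{DTW1,DTW2} combine with smoothing and local estimates for i.i.d.\ increments. The passage to $\R^3$ is suggested by the classical identification of Brownian motion conditioned to stay positive with the three-dimensional Bessel process. Sections \ref{contr} and \ref{mart} are standard: the contraction is due to Birkhoff \cite{Bir} and is used as in \cite{Hen,HH}, and the martingale is Gordin's \cite{Gor}, as in \cite{GLP2,Pham}. We include their short proofs. Finally, the convergent product in Lemma \ref{lemtau} is a dyadic variant of the iteration in \cite{DW,GLP2,Pham}.

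Section 2 establishes the approximate Wald identity. Proposition \ref{propV} is proved in Section 3 and the two theorems in Section 4. The letter $c$ stands for positive constants that depend only on $\mu$ and may change at each occurrence. Hypotheses P1$'$ and P3--P5 are in force from now on.

\section{Martingales attached to the chain $(S_n)_{n\ge0}$}

\subsection{Contraction properties of the operator $P$}\label{contr}

For $x,y\in\X$ and $g\in\mathcal S$, define three numbers in $[0,1]$:
\[
m(x,y):=\max\{\alpha\ge0:x\ge\alpha y\},\qquad D(x,y):=1-m(x,y)m(y,x),\qquad
\eta(g):=\frac{\min_{i,j}g(i,j)}{\max_{i,j}g(i,j)}.
\]

\begin{lem}\label{lemD}
For all $g\in\mathcal S$ and $x,y\in\X$,
\[
D(g\cdot x,g\cdot y)\le(1-\eta(g)^2)D(x,y),\qquad
|\rho(g,x)-\rho(g,y)|\le(2+4\ell(g))D(x,y).
\]
\end{lem}

\begin{proof}
Write $\alpha=m(x,y)$, $\beta=m(y,x)$, $D=1-\alpha\beta$ and $\eta=\eta(g)$. The vector $x-\alpha y$ is non-negative and has norm $1-\alpha$. So every coordinate of $g(x-\alpha y)$ is at least $(1-\alpha)\min g(i,j)$, whereas every coordinate of $gy$ is at most $\max g(i,j)$. Hence $gx\ge(\eta+(1-\eta)\alpha)\,gy$, and likewise $gy\ge(\eta+(1-\eta)\beta)\,gx$. The normalizing factors cancel in the product, so that
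\[
1-D(g\cdot x,g\cdot y)\ge(\eta+(1-\eta)\alpha)(\eta+(1-\eta)\beta)\ge\eta^2+(1-\eta^2)\alpha\beta,
\]
where we used $\alpha+\beta\ge2\alpha\beta$. This is the first inequality.

Next, $|gx|\ge\alpha|gy|$ and $|gy|\ge\beta|gx|$, with $\alpha,\beta\ge1-D$. If $D\le1/2$, this gives $|\rho(g,x)-\rho(g,y)|\le-\log(1-D)\le2D$. If $D>1/2$, the difference is at most $2\ell(g)\le4\ell(g)D$.
\end{proof}

Let $\mathcal L$ be the space of Borel functions $f:\X\to\R$ such that $|f(x)-f(y)|\le C\,D(x,y)$ for some $C\ge0$ and all $x,y$, and let $\Lip(f)$ be the least such $C$. Since $D\le1$, these functions are bounded and $\sup f-\inf f\le\Lip(f)$.

\begin{lem}\label{lemP}
If $f\in\mathcal L$, then $P^nf$ converges uniformly to a constant $\nu(f)$, and there is $F\in\mathcal L$ with $F-PF=f-\nu(f)$.
\end{lem}

\begin{proof}
By Lemma \ref{lemD}, $\Lip(Pf)\le\Lip(f)$ and $\Lip(P^{n_0}f)\le\kappa\Lip(f)$, where $\kappa:=1-\E[\eta(L_{n_0})^2]$ is less than $1$ by P3. Thus $\sum_n\Lip(P^nf)<\infty$. The intervals $[\inf P^nf,\sup P^nf]$ are nested and have length at most $\Lip(P^nf)$. They shrink to a point $\nu(f)$, and $|P^nf-\nu(f)|\le\Lip(P^nf)$. Take $F:=\sum_{n\ge0}(P^nf-\nu(f))$.
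\end{proof}

\subsection{The approximating martingale and its variance}\label{mart}

The function $\bar\rho(x):=\E\rho(g_1,x)$ is in $\mathcal L$ by Lemma \ref{lemD}, and $\E\log|L_nx|=\sum_{k=0}^{n-1}P^k\bar\rho(x)$. For $x=(1/d,\dots,1/d)$ we have $|L_n|/d\le|L_nx|\le|L_n|$. Therefore $\nu(\bar\rho)=\gamma_\mu=0$, and Lemma \ref{lemP} provides $u\in\mathcal L$ with $u-Pu=\bar\rho$. Put
\begin{equation}\label{defM}
M_n:=S_n+u(X_n)-u(X_0),\qquad \xi(g,x):=\rho(g,x)+u(g\cdot x)-u(x).
\end{equation}
Then $M_n-M_{n-1}=\xi(g_n,X_{n-1})$ and $\E\xi(g_1,x)=0$ for every $x$. So $(M_n)$ is a martingale with
\begin{equation}\label{close}
M_0=a,\qquad |M_n-S_n|\le A:=1+2\sup|u|.
\end{equation}

We have $|\xi(g,x)|\le\ell(g)+A$ and, by Lemma \ref{lemD}, $|\xi(g,x)-\xi(g,y)|\le c(1+\ell(g))D(x,y)$. Hence $q(x):=\E[\xi(g_1,x)^2]$ is in $\mathcal L$. Set $\sigma^2:=\nu(q)$. A second use of Lemma \ref{lemP} gives a bounded Borel function $w$ with
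\begin{equation}\label{defw}
q+Pw=\sigma^2+w.
\end{equation}
Martingale increments are orthogonal, so $\E_{x,a}[(M_n-a)^2]=\sum_{k=0}^{n-1}P^kq(x)$. With \eqref{close}, this proves \eqref{sigma}.

To see that $\sigma>0$, fix an integer $k_0\ge(A+1)/\delta$ and put $p_0:=\mu(E_\delta)^{k_0}>0$. Considering the event that $g_1,\dots,g_{k_0}$ all lie in $E_\delta$, we get
\begin{equation}\label{climb}
\PP_{x,a}(\tau>k_0,\ S_{k_0}\ge a+A+1)\ge p_0\qquad(x\in\X,\ a\ge0).
\end{equation}
On this event $M_{k_0}-a\ge1$, so $\sum_{k=0}^{k_0-1}P^kq\ge p_0$ on $\X$. Applying $P^n$ and letting $n\to\infty$ gives $k_0\sigma^2\ge p_0$.

\subsection{An approximate Wald identity}

\begin{prop}\label{propW}
Let $x\in\X$, $a\ge0$, $n\ge1$ and $0<t\le1$. Put $T:=\tau\wedge n$ and $\lambda:=e^{-\sigma^2t^2/2}$. Then
\begin{equation}\label{wald}
\Bigl|\E_{x,a}\bigl[\lambda^{n-T}e^{itM_T}\bigr]-\lambda^ne^{ita}\Bigr|\le c\,(t^2+t^3\,\E_{x,a}T),
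\end{equation}
and consequently
\begin{equation}\label{cos}
(1-\lambda^n)\,\PP_{x,a}(\tau>n)\le\E_{x,a}[1-\cos(tM_T)]+c\,(t^2+t^3\,\E_{x,a}T).
\end{equation}
\end{prop}

\begin{proof}
Let $h:=1-t^2w/2$. The variables $\xi(g_1,y)$ are centred, and their third absolute moments are bounded in $y$ by P1$'$. Taylor's formula and \eqref{defw} give, uniformly in $y\in\X$ and $0<t\le1$,
\begin{align*}
\E\bigl[e^{it\xi(g_1,y)}h(g_1\cdot y)\bigr]
&=1-\tfrac{t^2}2\bigl(q(y)+Pw(y)\bigr)+O(t^3)\\
&=1-\tfrac{t^2}2\bigl(\sigma^2+w(y)\bigr)+O(t^3)=\lambda h(y)+O(t^3).
\end{align*}
So $W_k:=\lambda^{n-k}e^{itM_k}h(X_k)$ satisfies $|\E[W_{k+1}-W_k\mid\mathcal F_k]|\le ct^3$ for $0\le k<n$. Since $\{T>k\}\in\mathcal F_k$,
\[
|\E W_T-W_0|=\Bigl|\sum_{k=0}^{n-1}\E[W_{k+1}-W_k;\,T>k]\Bigr|\le ct^3\,\E T.
\]
Replacing $h$ by $1$ in $W_T$ and $W_0$ costs at most $ct^2$. This proves \eqref{wald}.

For \eqref{cos}, take real parts in \eqref{wald}, and use $\cos(ta)\le1$ together with
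\[
\lambda^{n-T}\cos(tM_T)\ \ge\ \lambda^{n-T}-(1-\cos(tM_T)),\qquad
\lambda^{n-T}\ \ge\ \lambda^n+(1-\lambda^n)\one_{\{\tau>n\}}.\qedhere
\]
\end{proof}

\section{On the exit time $\tau$ and the proof of Proposition \ref{propV}}

\subsection{On the tail of $\tau$ and the overshoot}

Inequality \eqref{cos} bounds the tail of $\tau$ in terms of the overshoot $|S_\tau|$. In turn, the tail controls the contribution of late exits to the overshoot. Together these two facts bound both quantities.

\begin{lem}\label{lemtau}
For all $x\in\X$, $a\ge0$ and $n\ge1$,
\[
\PP_{x,a}(\tau>n)\le\frac{c(1+a)}{\sqrt n},\qquad \E_{x,a}|S_\tau|\le c(1+a).
\]
Moreover, $\sup_x\E_{x,a}|S_\tau|=o(a)$ as $a\to\infty$.
\end{lem}

\begin{proof}
Consider the non-decreasing sequence $b_n:=1+a+\E[|S_\tau|;\tau\le n]$. On $\{\tau<\infty\}$ we have $S_{\tau-1}\ge0\ge S_\tau$, so $|S_\tau|\le\ell(g_\tau)$. By Jensen's inequality and P1$'$,
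\begin{equation}\label{max}
\E\max_{1\le k\le n}\ell(g_k)\le\bigl(n\,\E[\ell(g_1)^3]\bigr)^{1/3}\le cn^{1/3}.
\end{equation}
In particular $b_n\le1+a+cn^{1/3}$.

Let $T=\tau\wedge n$. Then $|S_T|=S_T+2|S_\tau|\one_{\{\tau\le n\}}$, and $\E M_T=a$ by optional stopping. Hence, by \eqref{close},
\[
\E|M_T|\le a+2A+2\,\E[|S_\tau|;\tau\le n]\le cb_n.
\]
Apply \eqref{cos} with $t=n^{-1/2}$, so that $\lambda^n=e^{-\sigma^2/2}<1$. Since $1-\cos y\le|y|$, $T\le n$ and $b_n\ge1$, we obtain
\begin{equation}\label{tailb}
\PP(\tau>n)\le cb_n/\sqrt n.
\end{equation}
The matrices $g_{n+1},\dots,g_{2n}$ are independent of $\{\tau>n\}$. So \eqref{max} and \eqref{tailb} give
\[
b_{2n}-b_n\le\E\Bigl[\max_{n<k\le2n}\ell(g_k);\,\tau>n\Bigr]\le cn^{1/3}\,\PP(\tau>n)\le cn^{-1/6}\,b_n.
\]
Iterating along $n,2n,4n,\dots$, we find for every $n\ge1$
\begin{equation}\label{prod}
\sup_kb_k\le b_n\prod_{j\ge0}\bigl(1+c(2^jn)^{-1/6}\bigr)\le(1+a+cn^{1/3})\exp(cn^{-1/6}).
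\end{equation}
The case $n=1$ gives $\sup_kb_k\le c(1+a)$. By \eqref{tailb}, the first bound follows. Thus $\tau<\infty$ a.s.\ and $\sup_kb_k=1+a+\E|S_\tau|$, which gives the second bound. Finally, \eqref{prod} shows that $\limsup_{a\to\infty}\sup_x\E_{x,a}|S_\tau|/a\le\exp(cn^{-1/6})-1$, and $n$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{propV}}

Set $V_n(x,a):=\E_{x,a}[S_n;\tau>n]$. By Lemma \ref{lemtau} and \eqref{close}, $\E_{x,a}|M_\tau|\le c(1+a)$. Optional stopping gives
\[
\E_{x,a}[M_n;\tau>n]=a-\E_{x,a}[M_\tau;\tau\le n],
\]
and the left side differs from $V_n(x,a)$ by at most $A\,\PP_{x,a}(\tau>n)$. Hence $0\le V_n(x,a)\le c(1+a)$ and $V_n\to V$ pointwise. This proves assertion 1, the upper bound in assertion 3, and $V\ge0$.

Assertion 2 holds because $S_n\one_{\{\tau>n\}}$ is non-decreasing in $a$. Assertion 4 follows from Lemma \ref{lemtau}, since $|V(x,a)-a|\le A+\E_{x,a}|S_\tau|$. The Markov property gives $V_{n+1}(x,a)=\E_{x,a}[V_n(X_1,S_1);\tau>1]$, and assertion 5 follows by dominated convergence.

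For the lower bounds, $M_\tau\le S_\tau+A\le A$ gives $V(x,a)\ge a-A$. Iterating assertion 5 and using \eqref{climb}, we then get $V(x,a)=\E_{x,a}[V(X_{k_0},S_{k_0});\tau>k_0]\ge p_0$. \qed

\section{Fourier argument and proof of Theorems \ref{thmtail} and \ref{thmray}}

Fix $x\in\X$ and $a\ge0$. Write $V=V(x,a)>0$, $V_n=V_n(x,a)$ and
\[
Y_n:=\frac{S_n}{\sigma\sqrt n},\qquad K:=\frac{2V}{\sigma\sqrt{2\pi}}.
\]
We use Proposition \ref{propW} with $t:=s/(\sigma\sqrt n)$, where $s>0$ is fixed and $n\to\infty$. Since $\tau<\infty$ a.s., we have $\E[\tau\wedge n]=o(n)$. Thus
\begin{equation}\label{scale}
tS_n=sY_n,\qquad \lambda^n=e^{-s^2/2},\qquad t^2+t^3\,\E T=o(t).
\end{equation}

\begin{lem}\label{lemlim}
Let $\varphi:(0,\infty)\to\R$ have at most finitely many discontinuities, and suppose that $\varphi(y)/y$ is bounded. Then
\[
\lim_{n\to\infty}\sqrt n\,\E[\varphi(Y_n);\tau>n]=K\int_0^\infty\varphi(y)\,ye^{-y^2/2}\,dy.
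\]
\end{lem}

\begin{proof}
Take imaginary parts in \eqref{wald} and divide by $t$. By \eqref{scale},
\[
\E\Bigl[\frac{\sin(tM_n)}t;\tau>n\Bigr]
=e^{-s^2/2}\,\frac{\sin(ta)}t-\E\Bigl[e^{-s^2(1-\tau/n)/2}\,\frac{\sin(tM_\tau)}t;\tau\le n\Bigr]+o(1).
\]
The last integrand is dominated by the integrable variable $|M_\tau|$, and tends a.s.\ to $e^{-s^2/2}M_\tau$. On the left, replacing $M_n$ by $S_n$ costs at most $A\,\PP(\tau>n)=o(1)$. So for every $s>0$,
\begin{equation}\label{sine}
\E\Bigl[S_n\frac{\sin(sY_n)}{sY_n};\tau>n\Bigr]=\E\Bigl[\frac{\sin(tS_n)}t;\tau>n\Bigr]
\longrightarrow e^{-s^2/2}(a-\E M_\tau)=Ve^{-s^2/2}.
\end{equation}

Recall that $V_n\to V>0$. For large $n$, let $R_n$ be a positive random variable whose law is given by
\[
\E f(R_n)=V_n^{-1}\,\E[S_nf(Y_n);\tau>n]\qquad(f\text{ bounded and Borel}).
\]
Let $U$ be independent of $R_n$ and uniform on the Euclidean unit sphere of $\R^3$. The projection of $U$ on any axis is uniform on $[-1,1]$. Hence, for $z\in\R^3$ of Euclidean length $s>0$, \eqref{sine} gives
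\[
\E e^{i\langle z,R_nU\rangle}=\E\frac{\sin(sR_n)}{sR_n}\longrightarrow e^{-s^2/2}.
\]
By L\'evy's continuity theorem, $R_nU$ converges in law to a standard Gaussian vector of $\R^3$. So $R_n$ converges in law to the length of that vector, which has density $\sqrt{2/\pi}\,y^2e^{-y^2/2}$ on $(0,\infty)$. The function $\varphi(y)/y$ is bounded and almost everywhere continuous, and therefore
\[
\sqrt n\,\E[\varphi(Y_n);\tau>n]=\frac{V_n}\sigma\,\E\frac{\varphi(R_n)}{R_n}
\longrightarrow\frac V\sigma\sqrt{\frac2\pi}\int_0^\infty\varphi(y)\,ye^{-y^2/2}\,dy.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thmtail}}

For $r>0$, Lemma \ref{lemlim} with $\varphi=\one_{(r,\infty)}$ gives
\begin{equation}\label{tail}
\sqrt n\,\PP(Y_n>r,\ \tau>n)\longrightarrow Ke^{-r^2/2}.
\end{equation}
Letting $r\downarrow0$, we get $\liminf_n\sqrt n\,\PP(\tau>n)\ge K$.

The lemma does not allow $\varphi=1$, so for the upper bound we return to \eqref{cos}. With \eqref{close} and \eqref{scale}, it yields
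\[
(1-e^{-s^2/2})\,\PP(\tau>n)\le\E[1-\cos(sY_n);\tau>n]+At\,\PP(\tau>n)+\E[1-\cos(tM_\tau)]+o(t).
\]
The second term on the right is $o(t)$. So is the third, because $(1-\cos(tM_\tau))/t$ tends to $0$ and is dominated by $|M_\tau|$. Multiply by $\sqrt n$ and apply Lemma \ref{lemlim} to $\varphi(y)=1-\cos(sy)$:
\[
(1-e^{-s^2/2})\limsup_{n\to\infty}\sqrt n\,\PP(\tau>n)\le K\int_0^\infty(1-\cos(sy))\,ye^{-y^2/2}\,dy.
\]
As $s\to\infty$, the integral tends to $1$ by the Riemann--Lebesgue lemma. Hence $\sqrt n\,\PP(\tau>n)\to K$, which is the first assertion.

The uniform bound follows from Lemma \ref{lemtau}, since $1+a\le1+A+V(x,a)\le cV(x,a)$ by assertion 3 of Proposition \ref{propV}. \qed

\subsection{Proof of Theorem \ref{thmray}}

Divide \eqref{tail} by $\sqrt n\,\PP(\tau>n)$, which tends to $K>0$. This gives $\PP(Y_n>r\mid\tau>n)\to e^{-r^2/2}$, and it remains to take $r=y/\sigma$. \qed

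\begin{thebibliography}{99}

\bibitem{Bir} \textsc{G. Birkhoff} (1957) Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. {\bf 85}, 219--227.

\bibitem{DSW} \textsc{D. Denisov, A. Sakhanenko and V. Wachtel} (2018) First-passage times for random walks with nonidentically distributed increments. Ann. Probab. {\bf 46}, 3313--3350.

\bibitem{DTW1} \textsc{D. Denisov, A. Tarasov and V. Wachtel} (2024) Berry--Esseen inequality for random walks conditioned to stay positive. arXiv:2412.08502.

\bibitem{DTW2} \textsc{D. Denisov, A. Tarasov and V. Wachtel} (2026) Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.

\bibitem{DW} \textsc{D. Denisov and V. Wachtel} (2015) Random walks in cones. Ann. Probab. {\bf 43}, 992--1044.

\bibitem{DW26} \textsc{D. Denisov and V. Wachtel} (2026) Fluctuations of discrete-time random walks. arXiv:2602.18081.

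\bibitem{GN} \textsc{L. I. Galtchouk and A. A. Novikov} (1997) On Wald's equation. Discrete time case. S\'eminaire de Probabilit\'es {\bf 31}, 126--135.

\bibitem{Gor} \textsc{M. I. Gordin} (1969) The central limit theorem for stationary processes. Soviet Math. Dokl. {\bf 10}, 1174--1176.

\bibitem{GLL} \textsc{I. Grama, R. Lauvergnat and \'E. Le Page} (2018) Limit theorems for Markov walks conditioned to stay positive under a spectral gap assumption. Ann. Probab. {\bf 46}, 1807--1877.

\bibitem{GLP1} \textsc{I. Grama, \'E. Le Page and M. Peign\'e} (2014) On the rate of convergence in the weak invariance principle for dependent random variables with applications to Markov chains. Colloq. Math. {\bf 134}, 1--55.

\bibitem{GLP2} \textsc{I. Grama, \'E. Le Page and M. Peign\'e} (2017) Conditioned limit theorems for products of random matrices. Probab. Theory Related Fields {\bf 168}, 601--639.

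\bibitem{GX} \textsc{I. Grama and H. Xiao} (2023, revised 2025) Conditioned local limit theorems for products of positive random matrices. arXiv:2310.07565.

\bibitem{Hen} \textsc{H. Hennion} (1997) Limit theorems for products of positive random matrices. Ann. Probab. {\bf 25}, 1545--1587.

\bibitem{HH} \textsc{H. Hennion and L. Herv\'e} (2008) Stable laws and products of positive random matrices. J. Theoret. Probab. {\bf 21}, 966--981.

\bibitem{LN} \textsc{R. Liptser and A. Novikov} (2005) On tail distributions of supremum and quadratic variation of local martingales. arXiv:math/0503072.

\bibitem{Nov} \textsc{A. A. Novikov} (1996) Martingales, Tauberian theorem, and strategies of gambling. Teor. Veroyatnost. i Primenen. {\bf 41}, 810--826.

\bibitem{Pham} \textsc{C. Pham} (2017) Conditioned limit theorems for products of positive random matrices. arXiv:1703.04949.

\end{thebibliography}
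\end{document}
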